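# Beyond the spectral cut-off: exact rates for the activity of jumps in time-changed Lévy models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y_s=X_{\mathcal T(s)}$ be observed at $n$ times with a fixed step. Here $X$ is a symmetric Lévy process with a nonzero Gaussian part and Blumenthal–Getoor index $\gamma$, and $\mathcal T$ is an unknown, independent, mixing time change of index $\alpha$. Under remainder conditions of order $\chi$, Belomestny and Panov (2013) obtained the minimax rate $(\log n)^{-\chi/(2\alpha)}$ for $\gamma$. We determine how far this rate improves under qualitative assumptions on $X$ and $\mathcal T$. For $2-\gamma+\chi<2\alpha$, the minimax rates for $\gamma$ and $\alpha$ are $r_n^{-\chi}$ and $r_n^{-(2-\gamma+\chi)}$, where
$$r_n=(\log n)^{1/(2\alpha)}\,(\log n/\log\log n)^{\kappa}.$$
In general $\kappa=0$. If $X$ is a subordinated Brownian motion and the increments of $\mathcal T$ are infinitely divisible, then $\kappa=1/2$. If, moreover, both Lévy densities are completely monotone, then $\kappa=1$, and in this case the result extends to asymmetric processes with completely monotone jumps. Our lower bounds show that the iterated logarithm is necessary and that the less regular of the two processes determines $\kappa$.

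**MSC 2020 subject classifications:** Primary 60G51, 62M99; secondary 62C20, 30E05.

**Keywords and phrases:** Time-changed Lévy processes, Blumenthal–Getoor index, Bernstein functions, minimax lower bounds.

## 1. Introduction

The activity of the small jumps of a Lévy process $X$ with Lévy measure $\nu$ is measured by the Blumenthal–Getoor index
$$\gamma=\inf\Big\{r>0:\int_{|x|\le1}|x|^r\nu(dx)<\infty\Big\}.$$
From high-frequency data it can be estimated at polynomial rates (Aït-Sahalia and Jacod, 2009; Bull, 2016). With a fixed sampling step the known nonparametric rates are logarithmic (Belomestny, 2010; see Reiß, 2013, for testing).

Belomestny and Panov (2013), cited below as BP, considered the harder situation where only the time-changed process $Y_s=X_{\mathcal T(s)}$ is observed, at the times $0,\Delta,\dots,n\Delta$. The measure $\nu$ is then not identifiable in general (Belomestny, 2011). BP showed that $\gamma$ can still be recovered if $X$ has a Gaussian part and the Laplace exponent of the clock $\mathcal T$ is close enough to a power $s^\alpha$. They use the empirical characteristic function up to the frequency $(\log n)^{1/(2\alpha)}$, where it disappears in the sampling noise. This gives the rate $(\log n)^{-\chi/(2\alpha)}$, where $\chi$ is the order of the remainders.

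The lower bound in BP comes from changing the characteristic exponent abruptly at this frequency. Their examples are more rigid. Stable and normal inverse Gaussian processes have completely monotone Lévy densities, and so do the increments of the tempered stable and integrated Cox–Ingersoll–Ross (CIR) clocks. We ask how much such properties, which leave the model nonparametric, can improve the rate.

We give the exact answer for symmetric $X$ in the range $2-\gamma+\chi<2\alpha$. The usable frequency is multiplied by $(\log n/\log\log n)^\kappa$, with $\kappa$ as in the following table.

| | arbitrary clock | infinitely divisible clock | clock with completely monotone Lévy density |
|---|:-:|:-:|:-:|
| arbitrary symmetric $X$ | $0$ | $0$ | $0$ |
| subordinated Brownian motion | $0$ | $1/2$ | $1/2$ |
| completely monotone jumps | $0$ | $1/2$ | $1$ |

The entry $\kappa=1$ also allows a drift and skewed jumps, subject to (AL) below. For example, with the integrated CIR clock and completely monotone jumps, the optimal rate for $\gamma$ is
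$$\Big(\frac{\log\log n}{\log^2n}\Big)^{\chi}\qquad\text{instead of}\qquad\Big(\frac1{\log n}\Big)^{\chi}.$$
This rate cannot be improved even if the clock is observed. We also find the minimax rate for $\alpha$, for which BP give no lower bound. For $\kappa=0$ our rate for $\gamma$ is that of BP. To our knowledge, the rates for $\kappa>0$ are new.

Several tools come from elsewhere. The estimator uses rational interpolation with an error bound in terms of a Blaschke product; see Beckermann, Bisch and Luce (2021) for such bounds and their history. Extrapolation of analytic functions from noisy values is studied by Demanet and Townsend (2019) and Trefethen (2020). A similar gain of a factor $\log n$ is known in the prediction of unseen species (Orlitsky, Suresh and Wu, 2016).

In the lower bounds we switch from one power to another at a critical scale, as do Hall and Welsh (1984), Belomestny (2010) and BP. Bounded analytic functions were used to build hard pairs of distributions by Polyanskiy, Suresh and Wu (2017). The main work here is to make the switch within the class of Bernstein functions, in either factor of the model, while keeping the remainder conditions.

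Section 2 describes the models and Section 3 their characteristic functions. Section 4 contains the estimator and the main theorems. The proofs are in Section 5, and two analytic lemmas are in the appendices.

## 2. Setup

Fix $\vartheta>1$, a rectangle $\Theta=[\alpha_\circ,\alpha^\circ]\times[\gamma_\circ,\gamma^\circ]\subset(0,1]\times(0,2)$ with nonempty interior, and a number
$$0<\chi<2\alpha_\circ+\gamma_\circ-2.$$
Put $\omega=\omega(\gamma)=2-\gamma+\chi$, so that $\omega<2\alpha$ on $\Theta$. The unknown pair $(\alpha,\gamma)$ belongs to $\Theta$. We write $x\asymp y$ if $x/y$ lies between two positive constants.

A *Bernstein function* is, in this paper, a function
$$g(s)=ds+\int_0^\infty(1-e^{-sx})\,\Pi(dx)\tag{2.1}$$
that is the Laplace exponent of a subordinator. It is *complete* if $\Pi$ has a completely monotone density. We use the following facts (Schilling, Song and Vondraček, 2012, Chapters 3 and 6).

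- Bernstein functions are closed under composition and have a nonnegative real part on $\{\operatorname{Re}s>0\}$.
- A positive function $g$ with $g(0+)=0$ is complete Bernstein if and only if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with $\operatorname{Im}g\ge0$ on the upper half-plane. In this case $\arg g(s)$ lies between $0$ and $\arg s$.

### 2.1. Lévy process $X$

Write $\mathbb E e^{iuX_t}=e^{-tf(u)}$. We assume:

**(AL)** There are $\sigma^2,\lambda_1\in[1/\vartheta,\vartheta]$ such that for $u\ge1$,
$$\big|\operatorname{Re}f(u)-\sigma^2u^2/2-\lambda_1u^\gamma\big|\le\vartheta u^{\gamma-\chi},\qquad|\operatorname{Im}f(u)|\le\vartheta u^{2-\omega/2}.$$

Then $\gamma$ is the Blumenthal–Getoor index of $X$. For symmetric $X$ write $f(u)=g(u^2)$. Every symmetric $X$ is said to be of *type $0$*. It is of *type $1/2$* if $g$ is Bernstein, that is, if $X$ is a subordinated Brownian motion. It is of *type $1$* if $g$ is complete Bernstein.

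A process, symmetric or not, has *completely monotone jumps* if it has a Lévy density for which $\nu(x)$ and $\nu(-x)$ are completely monotone on $(0,\infty)$. By Kwaśnicki (2019, Theorem 3.3), this holds if and only if $f$ extends holomorphically to the right half-plane with
$$\operatorname{Re}\big(f(z)/z\big)\ge0,\qquad\operatorname{Re}z>0.\tag{2.2}$$
For symmetric processes this is the same as type $1$.

### 2.2. Time change

Let $\mathcal T$ be nondecreasing with $\mathcal T(0)=0$. Put $T_k=\mathcal T(k\Delta)-\mathcal T((k-1)\Delta)$ and $\mathbb Ee^{-sT_1}=e^{-\Phi(s)}$. We assume:

**(AT1)** $\mathcal T$ and $X$ are independent.

**(AT2)** $(T_k)$ is strictly stationary, and its strong mixing coefficients have sum at most $\vartheta$.

**(AT3)** There is $\lambda_2\in[1/\vartheta,\vartheta]$ such that $|\Phi(s)-\lambda_2s^\alpha|\le\vartheta s^{\alpha-\omega/2}$ for $s\ge1$.

In the notation of BP, the remainder exponents are $\chi_1=\chi$ and $\chi_2=\omega/2$, so their effective exponent $\tilde\chi_1$ equals $\chi$.

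Every clock is of *type $0$*. It is of *type $1/2$* if $\Phi$ is Bernstein, that is, if $T_1$ is infinitely divisible. It is of *type $1$* if $\Phi$ is complete Bernstein. These conditions concern only the law of $T_1$, and the increments may be dependent.

Let $\mathscr A(\kappa_X,\kappa_T)$ be the class of models satisfying the four assumptions, with $X$ of type $\kappa_X$ and $\mathcal T$ of type $\kappa_T$. Its *order* is
$$\kappa=\min(\kappa_X,\kappa_T).$$
Let $\mathscr A^*\supset\mathscr A(1,1)$ be the class in which $X$ has completely monotone jumps, not necessarily symmetric, and the clock is of type $1$. Its order is $\kappa=1$. Below, $\mathscr A$ denotes any of these ten classes.

### 2.3. Examples

In each example $\vartheta$ is taken sufficiently large.

*Lévy processes.* Add a Brownian motion with drift to a normal inverse Gaussian process or to a symmetric stable process. The sum has completely monotone jumps and satisfies (AL). The same holds for a skewed stable process with $\gamma\neq1$, provided $\chi\le2-\gamma$.

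*Tempered stable subordinator.* The exponent $\Phi(s)=\lambda_2((s+c)^\alpha-c^\alpha)=\lambda_2s^\alpha+O(1)$ is complete Bernstein and satisfies (AT3).

*Integrated CIR process.* Let $\mathcal T(s)=\int_0^sv_t\,dt$, where $v$ is the stationary solution of $dv_t=(a-bv_t)dt+\zeta\sqrt{v_t}\,dW_t$ and $2a\ge\zeta^2$. This clock satisfies (AT2). The formulas in BP (Section 2.3) show that $\Phi(s)=\lambda_2\sqrt s+O(\log s)$, which gives (AT3) with $\alpha=1/2$.

The same formulas hold for all $a>0$ and show that $\Phi$ is proportional to $a$. For $a=\zeta^2/4$, the process $v$ is the square of a stationary Gaussian Ornstein–Uhlenbeck process. Its Karhunen–Loève expansion on $[0,\Delta]$, with eigenvalues $\mu_j$, therefore gives for every $a$
$$\Phi(s)=\frac{2a}{\zeta^2}\sum_j\log(1+2\mu_js).$$
Hence the clock is of type $1$.

In particular, the first numerical model of BP ($\gamma=1.2$, $\alpha=1/2$) belongs to a class $\mathscr A^*$ for every $\chi<0.2$. Their second model has $2-\gamma=2\alpha$ and is outside our range.

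## 3. The characteristic function of $Y_\Delta$

The increments $Z_k=Y_{k\Delta}-Y_{(k-1)\Delta}$ have the characteristic function $\phi(u)=\mathbb Ee^{-T_1f(u)}$. Put $\Lambda=-\log|\phi|$.

**Theorem 3.1.** *Let $\mathscr A$ have order $\kappa$.*

*(i) There are $u_0$ and $C$ such that, for all models in $\mathscr A$, we have $\Lambda\le C$ on $[1,u_0]$ and*
$$\big|\log\Lambda(u)-\log\tau_1-2\alpha\log u-\alpha\log(1+\tau_2u^{\gamma-2})\big|\le Cu^{-\omega},\qquad u\ge u_0,\tag{3.1}$$
*where $\tau_1=\lambda_2(\sigma^2/2)^\alpha$ and $\tau_2=2\lambda_1/\sigma^2$.*

*(ii) If $\kappa>0$, then $F(z)=z^{1-2\kappa}\Lambda(z^\kappa)$, $z>0$, is the restriction of a nonnegative harmonic function on the right half-plane.*

Part (i) is a form of the Abelian theorem of BP. We leave the last logarithm unexpanded because its quadratic term exceeds the remainder when $\chi>2-\gamma$.

## 4. Estimation of the Blumenthal–Getoor indices

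### 4.1. Main idea

By (3.1), four values of $\Lambda$ at frequencies of order $R$ determine $\gamma$ up to $O(R^{-\chi})$. The data give $\Lambda$ directly only up to a frequency $M\asymp(\log n)^{1/(2\alpha)}$. There, however, the error is a negative power of $n$, whereas (3.1) needs only a negative power of $\log n$. Theorem 3.1(ii) lets us exchange this surplus accuracy for a larger frequency, of order
$$r_n(\alpha)=r_{n,\kappa}(\alpha)=(\log n)^{1/(2\alpha)}\Big(\frac{\log n}{\log\log n}\Big)^{\kappa}.$$
For $\kappa>0$, the modulus $|\phi|$ at this frequency is smaller than every power of $1/n$.

### 4.2. Estimation of the characteristic exponent

Let $\phi_n(u)=n^{-1}\sum_{k\le n}e^{iuZ_k}$ and $\Lambda_n=-\log|\phi_n|$. Let $M$ be the smallest of the numbers $2^k$, $0\le k\le\log n$, for which $|\phi_n(2M)|\le n^{-1/10}$. Put
$$N=\Big\lfloor\frac{\log n}{20}\Big\rfloor,\qquad R=\frac M8\Big(\frac N{3\log\log n}\Big)^\kappa.$$
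If $\kappa=0$, set $\hat\Lambda=\Lambda_n$. If $\kappa>0$, let $m=M^{1/\kappa}$ and, for $1\le j\le N$,
$$z_j=\frac m2\Big(1+\frac jN\Big),\qquad B(z)=\prod_{j=1}^N\frac{z-z_j}{z+z_j},\qquad w_j(z)=\frac{2zB(z)}{B'(z_j)(z^2-z_j^2)}.\tag{4.1}$$
Then set
$$\hat\Lambda(z^\kappa)=\sum_{j=1}^Nw_j(z)\,(z/z_j)^{2\kappa-1}\Lambda_n(z_j^\kappa).$$

### 4.3. Upper bound

Define $(\hat\alpha_n,\hat\gamma_n)$ by minimising
$$\sum_{j=0}^3\Big(\log\hat\Lambda(2^jR)-c-\alpha j\log4-\alpha\log\big(1+x2^{j(\gamma-2)}\big)\Big)^2\tag{4.2}$$
over $c\in\mathbb R$, $x\in[0,1]$ and $(\alpha,\gamma)\in\Theta$. If some step is undefined, take any point of $\Theta$. The procedure uses neither $\chi$ nor $\vartheta$.

**Theorem 4.1** (upper bound). *Let $\mathscr A$ have order $\kappa$. There is $C$ such that for all large $n$,*
$$\sup_{\mathscr A}\mathbb P\Big\{r_n(\alpha)^{\chi}|\hat\gamma_n-\gamma|+r_n(\alpha)^{2-\gamma+\chi}|\hat\alpha_n-\alpha|>C\Big\}\le n^{-1/4}.$$

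### 4.4. Lower bounds

The next theorem shows that either factor of the model can force these rates while the other stays in a parametric family.

**Theorem 4.2** (lower bound). *Let $(\alpha_0,\gamma_0)$ be an interior point of $\Theta$, and let $\vartheta$ be sufficiently large. In each of the two settings below, there is a model with indices $(\alpha_0,\gamma_0)$ and, for all large $n$, a second model with indices $(\alpha_1,\gamma_1)$, such that*
$$\gamma_0-\gamma_1\asymp r_{n,\kappa}(\alpha_0)^{-\chi},\qquad\alpha_0-\alpha_1\asymp r_{n,\kappa}(\alpha_0)^{-(2-\gamma_0+\chi)},\tag{4.3}$$
*and the two laws of $(Z_1,\dots,Z_n)$ are at total variation distance $O(1/n)$.*

*(i) $\kappa\in\{0,1/2,1\}$, both models are in $\mathscr A(\kappa,1)$, and both clocks are stable subordinators.*

*(ii) $\kappa\in\{0,1/2\}$, both models are in $\mathscr A(1,\kappa)$, and both Lévy exponents have the form $u^2+\lambda_1((u^2+b)^{\gamma/2}-b^{\gamma/2})$ with the same fixed $b>0$.*

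**Corollary 4.3.** *Let $\mathscr A$ have order $\kappa$, and let $\vartheta$ be sufficiently large. For some $c>0$,*
$$\liminf_{n\to\infty}\inf_{\tilde\gamma}\sup_{\mathscr A}\mathbb P\big\{|\tilde\gamma-\gamma|\ge c\,r_n(\alpha)^{-\chi}\big\}\ge\tfrac12,$$
$$\liminf_{n\to\infty}\inf_{\tilde\alpha}\sup_{\mathscr A}\mathbb P\big\{|\tilde\alpha-\alpha|\ge c\,r_n(\alpha)^{-(2-\gamma+\chi)}\big\}\ge\tfrac12,$$
*where the infima are over all estimators. Thus both rates in Theorem 4.1 are minimax.*

When $\kappa_X\le\kappa_T$, observing the clock does not improve the rate for $\gamma$.

**Theorem 4.4** (observed clock). *Let $\alpha_0\in[\alpha_\circ,\alpha^\circ]$, $\gamma_0\in(\gamma_\circ,\gamma^\circ)$ and $\kappa\in\{0,1/2,1\}$, and let $\vartheta$ be sufficiently large. Fix a clock satisfying (AT1) and (AT2), with $\liminf_{s\to\infty}s^{-\alpha_0}\Phi(s)>0$ and $\mathbb ET_1^\varrho<\infty$ for some $\varrho>0$. For all large $n$ there are two Lévy processes of type $\kappa$ satisfying (AL), with indices $\gamma_0$ and $\gamma_1$, such that $\gamma_0-\gamma_1\asymp r_{n,\kappa}(\alpha_0)^{-\chi}$ and the two laws of $(T_i,Z_i)_{i\le n}$ are at total variation distance $O(1/n)$.*

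**Remark 4.5.** Theorems 4.1 and 4.4 apply to the integrated CIR clock, which gives the rate stated in the introduction. They also apply to $\mathcal T(s)=s$. For a Lévy process with completely monotone jumps that satisfies (AL), the minimax rate is therefore $(\log\log n)^\chi(\log n)^{-3\chi/2}$. Without the shape constraint it is $(\log n)^{-\chi/2}$ (Belomestny, 2010, Section 6.9).

**Remark 4.6.** For $\alpha$, Lemma 6.4 of BP gives a bias bound of order $(\log n)^{-(2-\gamma)/(2\alpha^\circ)}$. The exponent printed in their Theorem 4.5 is twice as large. By Theorem 4.2(i), the printed rate cannot hold uniformly over $\mathscr A(0,1)$ when $\chi<2-\gamma$.

**Remark 4.7.** The results are asymptotic. We have not optimised the constants and make no claim about moderate sample sizes.

## 5. Proofs

Throughout, $n$ is large and the constants $c,C$ do not depend on $n$. In Sections 5.1 and 5.2 they are uniform over $\mathscr A$.

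### 5.1. Proof of Theorem 3.1

(i) Write $f(u)=s+it$. By (AL) and (AT3), for large $u$,
$$s=\frac{\sigma^2u^2}2(1+\tau_2u^{\gamma-2})(1+O(u^{-\omega})),\qquad\Phi(s)=\lambda_2s^\alpha(1+O(u^{-\omega})).$$
For symmetric $X$ we have $\Lambda(u)=\Phi(s)$. This gives (3.1), and the bound on $[1,u_0]$ holds because $\Phi$ increases.

In $\mathscr A^*$ we have $\Lambda(u)=\operatorname{Re}\Phi(s+it)$, with $\Phi$ of the form (2.1). Since $y^2e^{-y}/2\le1-e^{-y}$,
$$0\le\Lambda(u)-\Phi(s)=\int e^{-sx}(1-\cos tx)\,\Pi(dx)\le(t/s)^2\Phi(s)\le Cu^{-\omega}\Phi(s).$$
Also $|1-e^{-vx}|\le4(1-e^{-|v|x})$ for $\operatorname{Re}v\ge0$. Hence $\Lambda\le4\Phi(|f|)\le C$ on $[1,u_0]$.

(ii) If $\kappa=1/2$, then $F=\Phi\circ g$ is Bernstein, and its real part is the required function.

Let $\kappa=1$. The harmonic function in (2.2) is not identically zero, so it is positive. Thus $\arg f(z)$ lies in the interval $(\arg z-\pi/2,\arg z+\pi/2)$, which contains $0$ and is contained in $(-\pi,\pi)$. Since $\arg\Phi(f(z))$ lies between $0$ and $\arg f(z)$, it belongs to the same interval. Therefore $\operatorname{Re}(\Phi(f(z))/z)$ is nonnegative and harmonic, and it equals $F$ on $(0,\infty)$. ∎

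### 5.2. Upper bounds

**Lemma 5.1.** *Let $F$ be the restriction to $(0,\infty)$ of a nonnegative harmonic function on the right half-plane. With the notation (4.1), for $z\ge2m$,*
$$\Big|F(z)-\sum_jw_j(z)F(z_j)\Big|\le3e^{-Nm/z}F(z),\qquad\sum_j|w_j(z)|\le(8e)^N.$$

*Proof.* By the Poisson representation, $F(z)=cz+\int z(z^2+y^2)^{-1}\mu(dy)$ with $c\ge0$ and $\mu\ge0$. It suffices to treat $F(z)=z/(z^2+y^2)$ with $y>0$, since $z$ and $1/z$ are limits of positive multiples of such functions.

The rational function $\zeta\mapsto2zF(\zeta)/(B(\zeta)(\zeta^2-z^2))$ is $O(|\zeta|^{-3})$ at infinity. Its residues at $z$, $-z$, $\pm iy$ and the $z_j$ therefore sum to zero. Using $B(-\zeta)=1/B(\zeta)$, we obtain
$$\frac{F(z)}{B(z)}+F(z)B(z)-2F(z)\operatorname{Re}\frac1{B(iy)}-\frac1{B(z)}\sum_jw_j(z)F(z_j)=0.$$
Now $|B(iy)|=1$ and $0<B(z)\le\exp(-2\sum_jz_j/z)\le e^{-Nm/z}$. This gives the first inequality.

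The nodes have spacing $m/(2N)$ and do not exceed $m$, so
$$|B'(z_j)|\ge\frac{(j-1)!\,(N-j)!}{2m\,(4N)^{N-1}},\qquad\sum_j\frac1{|B'(z_j)|}\le\frac{2m\,(8N)^{N-1}}{(N-1)!}\le2m\,8^{N-1}e^N.$$
Since $2z/(z^2-z_j^2)\le4/(3m)$, the second inequality follows. ∎

**Lemma 5.2.** *Put $q=2^{\gamma-2}$ and $y_j=c+\alpha j\log4+\alpha\log(1+xq^j)$, with parameters in the range of (4.2). Define $y'_j$ in the same way from primed parameters. There is $x_0>0$ such that, if $0<x\le x_0$ and $\max_{0\le j\le3}|y_j-y'_j|\le\epsilon\le x$, then*
$$|\alpha-\alpha'|+x|\gamma-\gamma'|\le C\epsilon.$$

*Proof.* We have
$$y_0-2y_1+y_2=\alpha\log\Big(1+\frac{x(1-q)^2}{(1+xq)^2}\Big)\asymp x,$$
and likewise for the primed values. Hence $x'\le Cx$.

Put $\xi=\alpha x$ and $E=|\alpha-\alpha'|+|\xi-\xi'|+\xi|q-q'|$. Write
$$y_j=\bar y_j+\xi^2G_j(\alpha,\xi,q),\qquad\bar y_j=c+\alpha j\log4+\xi q^j,$$
where $G_j$ is smooth for $\alpha>0$, $\xi\ge0$ and $q>0$. As $\xi'\le C\xi$, we get $|\bar y_j-\bar y'_j|\le\epsilon':=\epsilon+C\xi E$.

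The two second differences of $(\bar y_j)$ are $d=\xi(1-q)^2$ and $dq$. Thus $|d-d'|\le4\epsilon'$ and $d|q-q'|\le8\epsilon'$, which gives $|\xi-\xi'|+\xi|q-q'|\le C\epsilon'$. The first difference $\alpha\log4-\xi(1-q)$ then gives $|\alpha-\alpha'|\le C\epsilon'$. So $E\le C\epsilon+C\xi E$, and $E\le C\epsilon$ if $x_0$ is small. ∎

*Proof of Theorem 4.1.*

**1.** *The sampling error.* Conditioning on the clock shows that, for $j\ne k$, the covariance of $e^{iuZ_j}$ and $e^{iuZ_k}$ equals that of $e^{-T_jf(u)}$ and $e^{-T_kf(u)}$. The covariance inequality for bounded mixing variables gives $\mathbb E|\phi_n(u)-\phi(u)|^2\le C/n$.

Over all possible values of $M$, the procedure evaluates $\phi_n$ on a deterministic set of $O(\log^2n)$ points. By Chebyshev's inequality, $|\phi_n-\phi|\le n^{-1/3}$ on this set with probability at least $1-n^{-1/4}$. We work on this event.

**2.** *The cut-off.* By Theorem 3.1(i), $M$ exists. It satisfies $\Lambda(2M)\ge\frac1{10}\log n-1$, so $M\to\infty$ uniformly. By minimality, $\Lambda(M)\le\frac1{10}\log n+1$. Hence (3.1) gives
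$$M\asymp(\log n)^{1/(2\alpha)},\qquad R\asymp r_n(\alpha),\qquad\Lambda\le\tfrac19\log n\ \text{ on }[M/8,M].$$
Consequently $|\Lambda_n-\Lambda|\le2n^{-2/9}$ at the points of $[M/8,M]$ that are used.

**3.** *Extrapolation.* Let $\kappa>0$, $u\in[R,8R]$ and $z=u^{1/\kappa}$. Then $2m\le z\le mN/(3\log\log n)$. Theorem 3.1(ii) and Lemma 5.1 give
$$|\hat\Lambda(u)-\Lambda(u)|\le3(\log n)^{-3}\Lambda(u)+4N(8e)^Nn^{-2/9}.$$
The last term is at most $n^{-1/20}$. Moreover $R^\omega\le R^{2\alpha}\le C(\log n)^3$. Therefore
$$|\log\hat\Lambda(2^jR)-\log\Lambda(2^jR)|\le CR^{-\omega},\qquad0\le j\le3.$$
For $\kappa=0$ this bound follows directly from step 2.

**4.** *Conclusion.* By (3.1), the true parameters, with $x=\tau_2R^{\gamma-2}$, leave residuals $O(R^{-\omega})$ in (4.2). So does the minimiser. Lemma 5.2 with $\epsilon=CR^{-\omega}=o(x)$ gives $|\hat\alpha_n-\alpha|\le CR^{-\omega}$ and $|\hat\gamma_n-\gamma|\le CR^{-\chi}$. ∎

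### 5.3. Lower bounds

We take two parametric models with different indices. We then modify one factor of the second model so that, at low frequencies, it almost reproduces the first.

Write $\mathcal D=s\,d/ds$. Let $\Sigma(\theta)=\{|\arg s|<\theta\}$, taken on the Riemann surface of the logarithm, and let $\Sigma(0)=(0,\infty)$.

#### 5.3.1. Two reference models

Put $\beta=\gamma_0/2$, $a=1-\beta$ and $p=a+\chi/2$, so that $p<\alpha_0$. For a large constant $A$, to be fixed later, let
$$K=\Big\lceil\frac\chi{12}\log\log n\Big\rceil,\qquad s_0=(A\log n)^{1/\alpha_0},\qquad S=2s_0\Big(\frac{A\log n}K\Big)^{2\kappa},\qquad\delta=S^{-\chi/2}.$$
Then $S\asymp r_{n,\kappa}(\alpha_0)^2$ and $S^\delta\to1$. Since $\delta\le(\log n)^{-\chi/2}$,
$$\varepsilon_n:=e^{3K}\delta\log S\to0.$$
Let $\delta'$ be either $S^{-p}=\delta S^{-a}$ or $0$, and put
$$\gamma_1=\gamma_0-2\delta,\qquad\alpha_1=\frac{\alpha_0}{1+\delta'}.$$
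The choice $\delta'=S^{-p}$ gives (4.3). Note that $\omega(\gamma_1)/2=p+\delta$.

For a fixed $b\ge0$ and $0\le t\le\delta$, define the complete Bernstein functions
$$g_t(s)=s+S^t\big((s+b)^{\beta-t}-b^{\beta-t}\big),\qquad\Phi_0(s)=s^{\alpha_0},\qquad\Phi_\delta(s)=S^{\alpha_0}(s/S)^{\alpha_1}.$$
A pair $(g,\Phi)$ stands for the model with $f(u)=g(u^2)$ and independent clock increments with exponent $\Phi$. If $\Phi$ is Bernstein, the clock is taken to be a subordinator.

Since $|g_t(s)-s-S^ts^{\beta-t}|\le C$, the models $(g_0,\Phi_0)$ and $(g_\delta,\Phi_\delta)$ lie in $\mathscr A(1,1)$ for large $\vartheta$. Their indices are $(\alpha_0,\gamma_0)$ and $(\alpha_1,\gamma_1)$. Their discrepancy is described by
$$\ell=\log\frac{g_0}{g_\delta}+\delta'\log\frac{g_0}S,\qquad\text{which satisfies}\qquad\Phi_\delta(g_\delta)\,e^{\alpha_1\ell}=\Phi_0(g_0).\tag{5.1}$$

Put $L(s)=1+|\log(|s|/S)|$. Call a function $l$ *admissible* on a sector if it is holomorphic there, real on $(0,\infty)$, and
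$$\begin{aligned}&|\mathcal D^jl(s)|\le CL(s)\,(\delta|s|^{-a}+\delta'),&&|s|\ge1,\ 0\le j\le4,\\&|l(s)|\le C\delta L(s),\qquad|\mathcal D^jl(s)|\le C\delta\log S,&&|s|\le1,\ 1\le j\le4.\end{aligned}\tag{5.2}$$

**Lemma 5.3.** *If $b=0$, then $\ell$ is admissible on $\Sigma(\pi)$. If $b$ is a sufficiently large constant, then $\ell\circ g_\delta^{-1}$ is admissible on $\Sigma(\pi/2)$, and $s\le g_\delta(s)\le2s$ for $s>0$.*

*Proof.* By Cauchy's estimates in the variable $\log s$, it suffices to prove on a fixed wider sector that
$$|l(s)|\le CL(s)(\delta|s|^{-a}+\delta')\quad(|s|\ge1),\qquad|l(s)-c_n\log s|\le C\delta\log S\quad(|s|\le1),\tag{5.3}$$
for some constant $|c_n|\le2\delta$. The threshold $|s|=1$ is immaterial, because on any fixed annulus both bounds amount to $|l|\le C\delta\log S$. Write $g_t=s(1+y_t)$.

**1.** *The case $b=0$.* Fix $\theta\in(\pi,\pi/a)$. Here $y_t=s^{-a}(s/S)^{-t}$. On $\Sigma(\theta)$ we have $|\arg y_t|\le\pi-c$, so $|1+y_t|\ge c\max(1,|y_t|)$. Moreover
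$$\partial_t\log g_t=-\frac{y_t\log(s/S)}{1+y_t}=-\log(s/S)+\frac{\log(s/S)}{1+y_t}.$$
For $|s|\ge1$ we have $|y_t|\le2|s|^{-a}$. So this derivative is $O(L(s)|s|^{-a})$, and $\log(g_0/S)=O(L(s))$.

For $|s|\le1$ we have $|y_t|\ge|s|^{-a}$. So the derivative is $-\log s+O(\log S)$, and $\log(g_0/S)=\beta\log s+O(\log S)$. Integration over $t\in[0,\delta]$ gives (5.3) for $\ell$, with $c_n=\delta+\beta\delta'$.

**2.** *The case of large $b$.* On $\Sigma(3\pi/4)$ we have $|s+b|\ge b/\sqrt2$ and $|s+b|\asymp1+|s|$. Fix $b$ so large that $|g_t'-1|\le1/10$ there. Then $y_t(s)=\int_0^1(g_t'(rs)-1)\,dr$ satisfies $|y_t|\le1/10$, and
$$|\partial_t\log g_t(s)|\le C\int_0^1(1+r|s|)^{-a}L(1+r|s|)\,dr.$$
For $|s|\le1$ this is $O(\log S)$. For $|s|\ge1$ the integrand is at most $C(r|s|)^{-a}(L(s)+|\log r|)$, so the integral is $O(L(s)|s|^{-a})$. Also $\log g_0=\log s+O(1)$. Thus $\ell$ satisfies (5.3) on $\Sigma(3\pi/4)$, with $c_n=\delta'$.

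For $v\in\Sigma(2\pi/3)$, the disc $|s-v|\le|v|/5$ lies in $\Sigma(3\pi/4)$. The map $s\mapsto v+s-g_\delta(s)$ is a contraction of this disc into itself. Its fixed point is holomorphic in $v$ and extends $g_\delta^{-1}$. As $\log g_\delta^{-1}(v)=\log v+O(1)$, the bounds (5.3) pass to $\ell\circ g_\delta^{-1}$ on $\Sigma(2\pi/3)$. ∎

#### 5.3.2. Switching off the discrepancy

If $\kappa=0$, let $\eta(s)=\eta_0(s/S)$, where $\eta_0$ is smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. If $\kappa>0$, let
$$\eta(s)=1-H\big((s/S)^{1/(2\kappa)}\big),\qquad s\in\Sigma(\kappa\pi),$$
with $H$ from Lemma B.1. From now on, derivatives have order $j\le4$ if $\kappa=0$, and $j\le2$ otherwise.

In all three cases, on the positive half-line,
$$0\le\eta(s)\le C\min(1,S/s),\qquad0\le1-\eta(s)\le Ce^{3K}n^{-A}\,s/S\quad\text{for }s\le2s_0.\tag{5.4}$$
The second bound uses $(2s_0/S)^{1/(2\kappa)}=K/(A\log n)$ when $\kappa>0$. On $\Sigma(\kappa\pi)$,
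$$|\eta|\le Ce^{3K}\min(1,S/|s|),\qquad|\mathcal D^j\eta|\le Ce^{3K}\min\big(|s/S|^{1/2},S/|s|\big)\quad(j\ge1).\tag{5.5}$$

The first bound in (5.4) is free of $K$, and this preserves the remainder conditions. The factor $e^{3K}$ in (5.5) has to be absorbed by $\delta$, which is why $K$ has order $\log\log n$.

**Lemma 5.4.** *Let $l$ be admissible on a sector containing $\Sigma(\kappa\pi)$, and put $k=\eta l$. Then:*

*(a) $|k(s)|\le Cs^{-p-\delta}$ for $s\ge1$. The same bound holds for $l$ on $[1,C_1S]$, for any fixed $C_1$.*

*(b) $|k(s)-l(s)|\le n^{-A}$ for $0<s\le2s_0$.*

*(c) On $\Sigma(\kappa\pi)$, for $|s|\ge1$, we have $|\mathcal D^jk|\le C\varepsilon_n|s|^{-a-\delta}$ when $j\ge0$. For $|s|\le1$, we have $|k|\le C\varepsilon_n(1+|\log|s||)$, and $|\mathcal D^jk|\le C\varepsilon_n$ when $j\ge1$.*

*Proof.* (a) Put $t=s/S$. By (5.2) and (5.4),
$$|k(s)|\le CS^{-p}(1+|\log t|)(t^{-a}+1)\min(1,1/t)\le CS^{-p}t^{-p-\delta},$$
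because $a<p<1$. The right side equals $CS^\delta s^{-p-\delta}$. For $t\le C_1$ the factor $\min(1,1/t)$ is not needed.

(b) The difference is at most $Ce^{3K}\delta n^{-A}L(s)s/S$, and $L(s)s/S\le1$ for $s\le S$.

(c) Apply the Leibniz rule to (5.2) and (5.5). For $|s|\ge1$ this gives the bound
$$Ce^{3K}\delta L(s)(|s|^{-a}+S^{-a})\min(1,S/|s|).$$
If $|s|\le S$, use $L(s)\le C\log S$ and $|s|^\delta\le2$. If $t=|s|/S\ge1$, use $(1+\log t)/t\le Ct^{-a-\delta}$. For $|s|\le1$ and $j\ge1$, the only term with an unbounded factor is $l\,\mathcal D^j\eta$, and there $L(s)|s/S|^{1/2}\le C$. ∎

We shall also use the following inequality. If $P$ and $P'$ have integrable characteristic functions $\phi$ and $\phi'$, then for every $x>0$,
$$\|P-P'\|_{TV}\le P\{|Z|>x\}+\frac x\pi\int_{\mathbb R}|\phi-\phi'|\,du.\tag{5.6}$$
Indeed, the left side is the integral of the positive part of the difference of the densities. This difference is bounded by $(2\pi)^{-1}\int|\phi-\phi'|$.

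#### 5.3.3. Proof of Theorem 4.2

Take $\delta'=S^{-p}$. The first model is $(g_0,\Phi_0)$. We construct the second one, $(\breve g,\breve\Phi)$.

**1.** *Modifying the Lévy process.* In setting (i) take $b=0$, $l=\ell$ and
$$\breve g=g_\delta e^{k},\qquad\breve\Phi=\Phi_\delta.$$
A direct computation gives $\breve g(s)=s+s^\beta e^{h(s)}$, where
$$h=-\delta\log(s/S)+k+\log(1+\rho),\qquad\rho=S^{-\delta}s^{a+\delta}(1-e^{-k}).$$
By Lemma 5.4(c), $\mathcal D^j\rho=O(\varepsilon_n)$ uniformly on $\Sigma(\kappa\pi)$ for $j\ge0$. Near the origin this uses $e^{|k|}\le C|s|^{-a/2}$, so that the factor $s^{a+\delta}$ absorbs the growth of $k$. Hence $\mathcal D^jh=O(\varepsilon_n)$ for $j\ge1$. By Lemma A.1, $\breve g(u^2)$ is the exponent of a Lévy process of type $\kappa$.

By Lemma 5.4(a), for $s\ge1$,
$$|\breve g(s)-g_\delta(s)|\le Cs^{1-p-\delta}=Cs^{(\gamma_1-\chi)/2}.$$
So (AL) holds with the index $\gamma_1$.

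**2.** *Modifying an infinitely divisible clock.* In setting (ii) with $\kappa=1/2$, take $b$ large, $l=\ell\circ g_\delta^{-1}$ and
$$\breve g=g_\delta,\qquad\breve\Phi=\Phi_\delta e^{\alpha_1k}.$$
Then $\breve\Phi(s)=s^{\alpha_0}e^{h(s)}$ with $h=(\alpha_1-\alpha_0)\log(s/S)+\alpha_1k$. Since $\alpha_0<1$, Lemmas 5.4(c) and A.1 show that $\breve\Phi$ is Bernstein. Lemma 5.4(a) gives $|\breve\Phi-\Phi_\delta|\le Cs^{\alpha_1-p-\delta}$ for $s\ge1$, which is (AT3).

**3.** *The distance in these two cases.* Put $\Psi_0=\Phi_0\circ g_0$ and $\breve\Psi=\breve\Phi\circ\breve g$. The characteristic functions of the increments are $\phi_0(u)=e^{-\Psi_0(u^2)}$ and $\breve\phi(u)=e^{-\breve\Psi(u^2)}$. By (5.1),
$$\log\big(\breve\Psi(s)/\Psi_0(s)\big)=\alpha_1\big(k(v)-l(v)\big),$$
where $v=s$ in step 1 and $v=g_\delta(s)\le2s$ in step 2. Since $|e^{-x}-e^{-y}|\le|\log(x/y)|$, Lemma 5.4(b) gives $|\phi_0-\breve\phi|\le n^{-A}$ for $u^2\le s_0$.

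For $s>s_0$, both exponents are at least $s^{\alpha_1}/2$. Also $s_0^{\alpha_1}/(A\log n)\to1$. Therefore
$$\int|\phi_0-\breve\phi|\,du\le2\sqrt{s_0}\,n^{-A}+Ce^{-s_0^{\alpha_1}/4}\le n^{-A/5}.$$

Put $\varrho=\alpha_0\gamma_0$. Near zero, $1-\phi_0(u)\le C|u|^\varrho$, so $\mathbb P\{|Z_1|>x\}\le Cx^{-\varrho}$ in the first model. Apply (5.6) with $x=n^{2/\varrho}$ and $A\ge10+10/\varrho$. The laws of one increment are then at distance $O(n^{-2})$. The increments are independent in both models, so the laws of the samples are at distance $O(1/n)$.

**4.** *Modifying an arbitrary clock.* It remains to treat setting (ii) with $\kappa=0$. Take $b$, $l$ and $\breve g=g_\delta$ as in step 2, and put
$$\tilde\Phi=\Phi_0\circ g_0\circ g_\delta^{-1}=\Phi_\delta e^{\alpha_1l}.$$
We also have $\tilde\Phi(s)=s^{\alpha_0}e^{\alpha_0l^0(s)}$, where $l^0$ is the function $l$ formed with $\delta'=0$. By Lemma 5.3, $\mathcal D^jl^0=O(\delta\log S)$ on $\Sigma(\pi/2)$ for $j=1,2$. So $\tilde\Phi$ is Bernstein by Lemma A.1.

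The model $(g_\delta,\tilde\Phi)$ produces exactly the same law of the observations as the first model, but it violates (AT3) at large $s$. We repair this by changing the law of the clock increment near zero.

Let $\tilde\pi$ and $\pi_\delta$ be the laws with exponents $\tilde\Phi$ and $\Phi_\delta$. Put $V=S^{\alpha_0}\ge A\log n$ and
$$c_1=\frac{2^{\alpha_0}-1}3,\quad c_2=3^{-1/(1-\alpha_0)},\quad C_1=c_1^{-1/(1-\alpha_0)},\quad t_1=\frac{c_1V}S,\quad t_2=\frac{2V}S.$$
Note that $C_1>2$. By Lemma 5.4(a),
$$|\tilde\Phi(s)-\Phi_\delta(s)|\le Cs^{\alpha_1-p-\delta},\qquad1\le s\le C_1S.\tag{5.7}$$

For a law $\pi$, let $\pi^s$ be the probability measure proportional to $e^{-st}\pi(dt)$. The mass $\pi^s[0,t]$ is nondecreasing in $s$. We need three estimates.

- For $0\le s\le S$, (5.7) gives
$$\tilde\pi^s[0,t_1]\le\tilde\pi^S[0,t_1]\le\exp\{St_1-\tilde\Phi(2S)+\tilde\Phi(S)\}\le e^{-c_1V}.$$
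- The mean of $\pi_\delta^S$ is $\alpha_1V/S\le t_2/2$. So $\pi_\delta^s[0,t_2]\ge1/2$ for $s\ge S$.
- We have $\pi_\delta[0,t_2]\le\exp\{c_2St_2-\Phi_\delta(c_2S)\}\le e^{-c_2V}$.

Let $\breve\pi$ be the normalisation of the measure
$$\tilde\pi|_{(t_1,\infty)}+\pi_\delta|_{[0,t_2]}.$$
Take $A\ge2/\min(c_1,c_2)$. By the first and third estimates, this measure has mass $1+O(n^{-2})$, and $\|\breve\pi-\tilde\pi\|_{TV}=O(n^{-2})$. Let the second clock have independent increments with law $\breve\pi$, interpolated linearly. The two sample laws are then at distance $O(1/n)$.

It remains to check (AT3). Let $\mathcal L$ be the Laplace transform of the measure before normalisation. The first two estimates give
$$\mathcal L(s)\ge\tfrac12e^{-\tilde\Phi(s)}\quad(s\le S),\qquad\mathcal L(s)\ge\tfrac12e^{-\Phi_\delta(s)}\quad(s\ge S).$$
In the other direction,
$$\mathcal L(s)\le\min\big(e^{-\tilde\Phi(s)},e^{-st_1}\big)+e^{-\Phi_\delta(s)},$$
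and $st_1\ge\Phi_\delta(s)$ for $s\ge C_1S$. Together with (5.7), this shows that the exponent $\breve\Phi$ of $\breve\pi$ satisfies
$$|\breve\Phi(s)-\Phi_\delta(s)|\le1+Cs^{\alpha_1-p-\delta},\qquad s\ge1.$$
Since $\alpha_1>p+\delta$, (AT3) follows. ∎

#### 5.3.4. Proof of Corollary 4.3

The types are nested. So $\mathscr A$ contains the pair from Theorem 4.2(i) if $\kappa_X\le\kappa_T$ or $\mathscr A=\mathscr A^*$. Otherwise it contains the pair from Theorem 4.2(ii). The normalising rates at the two models have a ratio tending to $1$, because $\delta\log\log n\to0$.

For small $c$, (4.3) shows that no value of an estimator is within the stated distance of both parameter values. The two error probabilities therefore sum to at least $1-O(1/n)$. ∎

#### 5.3.5. Proof of Theorem 4.4

Use $g_0$ and $\breve g$ from step 1 of Section 5.3.3, now with $\delta'=0$. That step does not require $\alpha_0<1$. Both functions are at least $s$, and $|\log(\breve g/g_0)|\le n^{-A}$ on $(0,s_0]$. Thus
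$$\mathbb E\big|e^{-T_1g_0(s)}-e^{-T_1\breve g(s)}\big|\le\begin{cases}n^{-A},&s\le s_0,\\ e^{-\Phi(s)}\le e^{-cs^{\alpha_0}},&s>s_0.\end{cases}$$
With $s=u^2$, the integral of the left side over $u$ is $O(n^{-c'A})$, where $c'>0$ does not depend on $A$.

We may assume $\varrho\le1$. In the first model, $1-\phi(u)\le g_0(u^2)^\varrho\,\mathbb ET_1^\varrho$, so $\mathbb P\{|Z_1|>x\}\le Cx^{-\varrho\gamma_0}$.

Since $\Phi(s)\to\infty$, the clock increments are positive almost surely. Given the clock, the $Z_i$ are independent. Apply (5.6) to each conditional law, sum over $i$, and take expectations. The distance between the joint laws is at most
$$Cn\big(x^{-\varrho\gamma_0}+xn^{-c'A}\big).$$
Take $x=n^{2/(\varrho\gamma_0)}$ and $A$ large. ∎

## Appendix A: Slowly varying perturbations of a power

**Lemma A.1.** *For each $\beta\in(0,1)$ there is $\epsilon>0$ with the following property. Let $h$ be real and smooth on $(0,\infty)$, and put $J(s)=s^\beta e^{h(s)}$, $J(0)=0$.*

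*(a) If $h$ is holomorphic on $\Sigma(\pi)$ and $|\mathcal Dh|\le\epsilon$ there, then $J$ is complete Bernstein.*

*(b) If $h$ is holomorphic on $\Sigma(\pi/2)$ and $|\mathcal D^jh|\le\epsilon$ there for $j=1,2$, then $J$ is Bernstein.*

*(c) If $|\mathcal D^jh|\le\epsilon$ on $(0,\infty)$ for $1\le j\le4$, then $J(u^2)$ is the exponent of a symmetric Lévy process.*

*Proof.* Take $\epsilon<\min(\beta,1-\beta)/2$. Then $J(0+)=0$ and $J'>0$ on $(0,\infty)$.

(a) Integration along circular arcs gives $|\operatorname{Im}h(s)|\le\epsilon|\arg s|$. So $J$ maps the upper half-plane into itself.

For the other parts put $J_r(s)=J(rs)/J(r)$, $r>0$. We have $|h(rs)-h(r)|\le\epsilon(|\log|s||+\pi)$. Hence, uniformly in $r$, for $j=0$ and for the orders $j$ in the hypothesis,
$$|\mathcal D^j(J_r(s)-s^\beta)|\le C\epsilon\,(1+|\log|s||)\,|s|^\beta\max(|s|,1/|s|)^\epsilon.\tag{A.1}$$

(b) On every half-plane $\operatorname{Re}s\ge c>0$ we have $J''(s)=O(|s|^{\beta+\epsilon-2})$. So $-J''$ is the Laplace transform of its absolutely convergent Bromwich integral, whose value at $x>0$ is
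$$-\frac1{2\pi i}\int_{\operatorname{Re}s=1/x}e^{sx}J''(s)\,ds=-\frac{xJ(1/x)}{2\pi i}\int_{\operatorname{Re}s=1}e^sJ_{1/x}''(s)\,ds.$$
By (A.1) this equals
$$xJ(1/x)\Big(\frac{\beta(1-\beta)}{\Gamma(2-\beta)}+O(\epsilon)\Big),$$
which is positive for small $\epsilon$. Thus $-J''$ is completely monotone, and $J$ is Bernstein.

(c) Let $G$ be the Fourier transform of the tempered distribution $J(u^2)$. Fix a smooth, even, compactly supported function $\varphi$ equal to $1$ near zero. Scaling and four integrations by parts show that, for $x\ne0$ and $r=x^{-2}$,
$$G(x)=\frac{J(r)}{|x|}\int e^{iu}\Big[\varphi(u)J_r(u^2)+\frac{d^4}{du^4}\big((1-\varphi(u))J_r(u^2)\big)\Big]du.$$
By (A.1), the integral differs by $O(\epsilon)$ from its value for $|u|^{2\beta}$, which is $-2\Gamma(1+2\beta)\sin\pi\beta<0$. Hence $\nu(x)=-G(x)/(2\pi)\asymp J(x^{-2})/|x|$ is a symmetric Lévy density.

The Fourier transform of $J(u^2)-\int(1-\cos ux)\nu(x)\,dx$ is supported at the origin, so this function is a polynomial. It is even, it is $o(u^2)$ at infinity, and it vanishes at zero. Therefore it is identically zero. ∎

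## Appendix B: An analytic cut-off function

**Lemma B.1.** *For every integer $K\ge1$ there is a holomorphic function $H$ on $\{\operatorname{Re}z>0\}$ with the following properties, where $C$ is an absolute constant.*

*(a) For $z>0$, we have $0\le H(z)\le1$, $\ 1-H(z)\le Cz^{-2}$ and $H(z)\le Ce^{3K}z^3e^{-K/z}$.*

*(b) For $\operatorname{Re}z>0$ and $j=1,2$,*
$$|1-H(z)|\le Ce^{3K}\min(1,|z|^{-2}),\qquad|\mathcal D^jH(z)|\le Ce^{3K}\min(|z|,|z|^{-2}).$$

*Proof.* Put $w=1/(1+z)$, so that $w/(1-w)=1/z$. Let
$$P(w)=(1-w)^{-3}\exp\frac{Kw}{1-w},\qquad E(z)=\frac1{P(w)}=(1-w)^3e^{-K/z}.$$
Let $Q$ be the Taylor polynomial of $P$ of degree $K$ at $w=0$, and define
$$H(z)=E(z)Q(w).$$
The Taylor coefficients of $P$ are nonnegative, so $0\le H\le1$ on $(0,\infty)$. Since $P(1/2)=8e^K$, nonnegativity also gives
$$|Q(w)|\le8(4e)^K\quad(|w|\le2),\qquad|P(w)-Q(w)|\le8e^K(2|w|)^{K+1}\le C|w|^2\quad(|w|\le1/8).$$
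On the right half-plane, $|w|\le1$, $|1-w|\le\min(1,|z|)$ and $|E|\le1$. As $1-H=E\,(P-Q)$ and $4e<e^3$, we obtain (a) and the first bound in (b).

For all complex $z$ with $|z|\ge9$, we have $|w|\le1/8$ and $|E|\le2e^{K/9}$. So $|1-H|\le Ce^K|z|^{-2}$ there. Cauchy's estimates give the derivative bounds for $|z|\ge18$.

Finally, $\mathcal Dw=-w(1-w)$ and $\mathcal DE=(3w+K/z)E$. On the right half-plane, for $0\le j\le2$,
$$|E/z^j|\le|1-w|^{3-j}|w|^j\le|z|.$$
Hence $|\mathcal D^jE|\le CK^2|z|$. By Cauchy's estimates, $Q$, $Q'$ and $Q''$ are $O((4e)^K)$ on the unit disc. Since $K^2(4e)^K\le Ce^{3K}$, we get $|\mathcal D^jH|\le Ce^{3K}|z|$, which covers $|z|\le18$. ∎
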